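# The Complexity of Learning with a Sinkhorn Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a generative model to $n$ data points with an entropic optimal transport loss is a stochastic min-max problem. The curvature of its inner problem can be exponentially small in the inverse regularization $1/\lambda$, so general descent ascent theory gives either exponential constants or slow rates. We determine the oracle complexity of this problem. Suppose that the costs are $G$-Lipschitz and $L$-smooth in the parameters, that the initial gap is $\Delta$, and that $\lambda\le G^2/L$. In an explicit high-accuracy regime, finding an $\epsilon$-stationary point takes
$$\tilde\Theta\big(n^3G^2\Delta\sqrt{L/\lambda}\;\epsilon^{-3}\big)$$
oracle calls. The upper bound needs no assumption on the latent distribution, the dimension or the range of the costs. The lower bound holds for all randomized algorithms, already for the quadratic ground cost. We also prove that Randomized SGDA has an $\epsilon^{-4}$ rate with polynomial constants, and that $O(n^3G^2L\Delta\epsilon^{-4})$ calls suffice for every $\lambda\ge0$, including the exact Wasserstein loss.

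## 1 Introduction

**Transport losses in ML.** Let $y_1,\dots,y_n$ be data points with positive weights $\nu$ summing to one, and let $g_\theta$ be a generator fed with $z\sim\mu$. Write $c_j(\theta,z)$ for the cost of moving $g_\theta(z)$ to $y_j$. We study
$$\min_{\theta\in\mathbb R^d}\phi(\theta),\qquad \phi(\theta)=\min_{q:\ \mathbb Eq(z)=\nu}\mathbb E\big[\langle q(z),c(\theta,z)\rangle+\lambda\,\mathrm{KL}(q(z)\|\nu)\big],\tag{1}$$
where a *plan* $q$ maps each $z$ to a probability vector on $[n]$. This is the semi-discrete Sinkhorn loss for $\lambda>0$ (Cuturi, 2013; Genevay et al., 2018), and the Wasserstein loss for $\lambda=0$.

**Descent ascent on the semi-dual.** For $\lambda>0$ we have $\phi(\theta)=\max_{v\in\mathbb R^n}F(\theta,v)$ (Genevay et al., 2016), where
$$F(\theta,v)=\mathbb Ef(\theta,v;z),\qquad f(\theta,v;z)=\langle\nu,v\rangle-\lambda\log\sum_j\nu_je^{(v_j-c_j(\theta,z))/\lambda}.$$
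Sebbouh, Cuturi and Peyré (2021) showed that this problem is nonconvex-strongly concave on a suitable set. Their method, Randomized Stochastic Gradient Descent Ascent (RSGDA), therefore solves it in $O(\kappa^3\epsilon^{-4})$ calls, where $\kappa$ is the condition number.

**An exponential condition number.** Their bound on $\kappa$ is exponential in $n/\lambda$, and some exponential dependence is unavoidable. Take $n=2$, uniform $\nu$, $z$ uniform on $\{1,2\}$ and $c_j=\mathbf 1_{j\ne z}$. The curvature at the maximizer is then of order $e^{-1/\lambda}/\lambda$. A polynomial guarantee must therefore rest on something other than strong concavity.

**Our contributions.** We show that (1) can be solved at the $\epsilon^{-3}$ rate of variance-reduced minimization, and we find the optimal dependence on the other parameters. The table shows the dependence on $n$, $\lambda$ and $\epsilon$.

| Method | Oracle calls |
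|---|---|
| RSGDA (Sebbouh et al., 2021) | $e^{O(n/\lambda)}\epsilon^{-4}$ |
| Optimal nonconvex-strongly concave methods | $\kappa\epsilon^{-4}$ or $\kappa^{3/2}\epsilon^{-3}$, with $\kappa$ exponential |
| Nonconvex-concave methods (bounded variance and costs) | $\mathrm{poly}(n,1/\lambda)\,\epsilon^{-6}$ |
| RSGDA (Cor. 4.1) | $n^6\lambda^{-1}\epsilon^{-4}$ |
| Minibatch descent, any $\lambda\ge0$ (Cor. 4.2) | $n^3\epsilon^{-4}$ |
| **Upper and lower bound (Thms. 3.3 and 3.4)** | $\tilde\Theta(n^3\lambda^{-1/2}\epsilon^{-3})$ |

The complexity grows as $\lambda^{-1/2}$, although the smoothness constant of $\phi$ can grow as $\lambda^{-1}$. In our algorithm, the factor $n^3$ is paid only by the ascent steps, which never differentiate the generator.

## 2 Background

### 2.1 Assumptions

**Assumption 2.1.** Each $c_j(\theta,\cdot)$ is integrable. For all $j$ and $z$, the function $c_j(\cdot,z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. Moreover, $\phi(0)-\inf\phi\le\Delta$.

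This is assumed throughout. The law of $g_\theta(z)$ may be singular or have disconnected support.

**Oracle.** An algorithm accesses i.i.d. samples $z^1,z^2,\dots$ only through their costs. A *value call* at $(\theta,i)$ returns $c(\theta,z^i)\in\mathbb R^n$. A *gradient call* also returns its Jacobian in $\theta$. Samples may be reused. We count calls, and not the arithmetic between them.

**Notation.** A point is $\epsilon$-*stationary* if $\|\nabla\phi(\theta)\|\le\epsilon$. We assume $\epsilon\le G$ and $\epsilon^2\le2L\Delta$, since otherwise $0$ is $\epsilon$-stationary. Except in §4.2, $\lambda>0$. Set
$$q_j(\theta,v;z)=\frac{\nu_je^{(v_j-c_j(\theta,z))/\lambda}}{\sum_i\nu_ie^{(v_i-c_i(\theta,z))/\lambda}},\qquad\text{so that}\qquad\nabla_vf=\nu-q,\quad\nabla_\theta f=\sum_jq_j\nabla c_j.$$
We write $q^*_\theta$ for the optimal plan in (1), and $\hat{\mathbb E}_m$ for an average over $m$ fresh samples. The letter $C$ denotes absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of
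$$\ell=\log\big(2+n+G/\epsilon+L\Delta/\epsilon^2+G^2/(L\lambda)\big).$$

### 2.2 Review of Existing Guarantees

**General min-max problems.** For nonconvex-strongly concave problems, the optimal leading term is $\kappa\epsilon^{-4}$ under bounded variance (Zhang et al., 2022; Zhou, 2026; W. Wu et al., 2026) and $\kappa^{3/2}\epsilon^{-3}$ under averaged smoothness (Zhang et al., 2026). Without strong concavity, the bounded-variance rate is $\epsilon^{-6}$ (Zhang et al., 2022; Q. Wu et al., 2026). See Song and Xu (2026) for lower bounds that allow variance reduction. None of these results uses the structure of transport.

**Transport losses.** Sanjabi et al. (2018) proved smoothness of regularized transport losses, and convergence given an approximate inner solver. Minibatch transport gradients are known to be biased (Bellemare et al., 2017). Polynomial curvature bounds and fast statistical rates are available when the source density is bounded above and below on a convex domain (Delalande, 2022; Pooladian et al., 2023). A generator need not satisfy this. Without such conditions, Rigollet and Stromme (2025) obtain fast rates with exponential constants, and Stromme (2023) obtains slower rates with polynomial constants. These statistical works concern a fixed pair of measures.

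## 3 Anchored Sinkhorn Descent Ascent

Two inequalities replace strong concavity. The first says that a plan with a nearly correct marginal is nearly optimal in $\ell_1$, even if its potential $v$ is far from optimal.

**Proposition 3.1.** *Let $\mathbb E'$ denote expectation under any distribution of $z$. Let $q=q(\theta,v;\cdot)$ and $q'=q(\theta',v';\cdot)$.*

*(i) If $\theta'=\theta$, then $\mathbb E'\|q'-q\|_1\le(n-1)\|\mathbb E'(q'-q)\|_1$.*

*(ii) If $\mathbb E'q'=\mathbb E'q$, then $\max_j(v'_j-v_j)-\min_j(v'_j-v_j)\le2(n-1)G\|\theta'-\theta\|$.*

*In particular, for all $\theta$ and $v$,*
$$\|\nabla_\theta F(\theta,v)-\nabla\phi(\theta)\|\le(n-1)G\,\|\nabla_vF(\theta,v)\|_1.\tag{2}$$

Part (i) is an entropic counterpart of the stability of Laguerre cells due to Bansil and Kitagawa (2022). Part (ii) parallels the price bounds used in cost scaling for network flows (Goldberg and Tarjan, 1990).

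The second inequality says that any movement of the optimal plan brings an extra decrease of the loss.

**Proposition 3.2.** *The loss is differentiable, with $\nabla\phi(\theta)=\mathbb E\sum_jq^*_{\theta,j}\nabla c_j(\theta,z)$, and*
$$\phi(\theta')+\frac\lambda2\,\mathbb E\|q^*_{\theta'}-q^*_\theta\|_1^2\le\phi(\theta)+\langle\nabla\phi(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2.\tag{3}$$

By (2), it suffices to keep the marginal within about $\epsilon/(nG)$ of $\nu$. Doing so from scratch costs about $n^3G^2/\epsilon^2$ samples. Our ascent step instead solves a minibatch Sinkhorn problem whose target marginal is the one that an earlier plan produces *on the same minibatch*. The sampling errors of the two plans then largely cancel.

For a large absolute constant $C_1$, set
$$\gamma=\frac{\epsilon}{2L},\quad K=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\quad J=2+\lfloor\log_2K\rfloor,\quad\eta=\frac{\epsilon}{16nGJ},\quad\Lambda=C_1n\ell.$$

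**Algorithm 1 (Anchored Sinkhorn Descent Ascent).**

*Initialization.* Set $\theta_0=0$. Solve $\hat{\mathbb E}_mq(\theta_0,v_0;z)=\nu$ for $v_0$, with $m=\lceil\Lambda/\eta^2\rceil$. Set $\hat g_0=\hat{\mathbb E}_b\nabla_\theta f(\theta_0,v_0;z)$, with $b=\lceil C_1\ell^3G^2/\epsilon^2\rceil$.

For $k=1,\dots,K$:

1. *Descent.* If $\|\hat g_{k-1}\|\le3\epsilon/4$, return $\theta_{k-1}$. Otherwise set $\theta_k=\theta_{k-1}-\gamma\hat g_{k-1}/\|\hat g_{k-1}\|$.
2. *Anchor.* Let $s_k$ be the largest power of two dividing $k$, and let $a=k-s_k$.
3. *Ascent.* Start with $m=\lceil n\Lambda/\eta\rceil$. Draw $m$ samples and find $v_k$ such that
$$\hat{\mathbb E}_mD=0,\qquad D(z)=q(\theta_k,v_k;z)-q(\theta_a,v_a;z).$$
On the same samples, compute $\hat V_k=\hat{\mathbb E}_m\|D\|_1^2$. If $\Lambda\hat V_k>m\eta^2$, double $m$ and repeat.
4. *Gradient.* With $b=\lceil C_1\ell^3(G^2\hat V_k/\epsilon^2+s_kG/\epsilon)\rceil$, set
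$$\hat g_k=\hat g_a+\hat{\mathbb E}_b\big[\nabla_\theta f(\theta_k,v_k;z)-\nabla_\theta f(\theta_a,v_a;z)\big].$$

Normalized steps with gradient differences come from SPIDER (Fang et al., 2018). Nested and dyadic anchors appear in Zhou et al. (2018) and Asi et al. (2021). The new ingredients are the ascent step and the use of (3) to pay for its batch sizes.

**Theorem 3.3 (Upper bound).** *Let $0<\lambda\le G^2/L$ and*
$$N=\frac{G^2}{\epsilon^2}\Big(1+\frac\Delta\epsilon\sqrt{\frac L\lambda}\Big).$$
*With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point after $\tilde O(n^3N)$ value calls and $\tilde O(N)$ gradient calls.*

**Theorem 3.4 (Lower bound).** *There is an absolute constant $C$ with the following property. Suppose that $0<\lambda\le G^2/L$, that $n\ge C\ell^C$, and that*
$$C\ell^C\epsilon\le\min\Big\{\frac{(\lambda L)^{3/2}}{n^2G^2},\ \Delta\sqrt{\frac L\lambda},\ \frac{G^2}\Delta\sqrt{\frac\lambda L}\Big\}.\tag{4}$$
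*Consider any randomized algorithm making at most*
$$\frac{n^3G^2\Delta\sqrt{L/\lambda}}{C\ell^C\,\epsilon^3}$$
*calls of either kind. There is an instance satisfying Assumption 2.1, in a sufficiently large dimension $d$, on which it returns an $\epsilon$-stationary point with probability at most $1/3$. The instance has uniform weights and a quadratic ground cost.*

The two bounds match up to logarithms in all six parameters. The exponents arise as follows.

**(a) The factor $n^3$.** Small imbalances on about $n$ atoms can be forced through a path of about $n$ other atoms. The gradient is then about $nG$ times an $\ell_1$ distance between two distributions. Estimating this distance to accuracy $\epsilon/(nG)$ takes about $n\,(nG/\epsilon)^2$ samples.

**(b) The factor $\lambda^{-1/2}$.** An $L$-smooth cost can rise and fall by $\lambda$ over a distance $\sqrt{\lambda/L}$, which is enough to renew this estimation problem. A descent path of length $\Delta/\epsilon$ can thus contain $(\Delta/\epsilon)\sqrt{L/\lambda}$ independent copies of it.

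## 4 Applications

### 4.1 RSGDA with polynomial constants

Each iteration of RSGDA draws one sample. With probability $p$ it sets $\theta\leftarrow\theta-\alpha\nabla_\theta f$, and otherwise it sets $v\leftarrow v+\beta\nabla_vf$. Inequality (2) removes both the projection and the exponential constant from its analysis.

**Corollary 4.1.** *Let $\theta_0=0$, $\bar L=3L+G^2/\lambda$ and $E_0=\Delta+\phi(0)-F(0,v_0)$. Choose*
$$\alpha=\frac{2\epsilon^2}{3\bar LG^2},\qquad\beta=\frac{2\lambda\epsilon^2}{3n^3G^2},\qquad(1-p)\beta=p\alpha n^3G^2.$$
*Then $\frac1k\sum_{t<k}\mathbb E\|\nabla\phi(\theta_t)\|^2\le\epsilon^2$ whenever $k\ge5E_0(\bar LG^2+n^6G^4/\lambda)\epsilon^{-4}$.*

### 4.2 Learning with the exact Wasserstein loss

At $\lambda=0$ the loss need not be differentiable. For $\lambda\ge0$, let $\mathcal G(\theta)$ be the set of vectors $\mathbb E\sum_jq_j\nabla c_j(\theta,z)$, where $q$ ranges over the optimal plans. It equals $\{\nabla\phi(\theta)\}$ wherever $\phi$ is differentiable.

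Let $\hat g(\theta)$ be the same quantity for the transport problem between $m$ fresh samples and $\nu$. If that problem has several optimal plans, use the one of maximal entropy.

**Corollary 4.2.** *For every $\lambda\ge0$ and every $\theta$,*
$$\mathbb E\,\mathrm{dist}(\hat g(\theta),\mathcal G(\theta))^2\le n^3G^2/m.$$
*With $m=\lceil2n^3G^2/\epsilon^2\rceil$ and $k=\lceil4L\Delta/\epsilon^2\rceil$, the iterates $\theta_{t+1}=\theta_t-\hat g(\theta_t)/L$ started at $0$ satisfy $\frac1k\sum_{t<k}\mathbb E\,\mathrm{dist}(0,\mathcal G(\theta_t))^2\le\epsilon^2$.*

**Conclusion.** In the range of Theorem 3.4, learning with a semi-discrete Sinkhorn loss has complexity $\tilde\Theta(n^3\lambda^{-1/2}\epsilon^{-3})$, with no dependence on the condition number of the semi-dual. This is a worst-case statement, and additional geometry may lower the power of $n$. Condition (4) excludes $\lambda=0$, and we leave open whether $\epsilon^{-4}$ is optimal there.

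# Appendix

Section A proves the two propositions. Sections B and C prove the upper and lower bounds, and Section D proves the corollaries. Symbols introduced in a section are local to it.

## A The two inequalities

### A.1 Proof of Proposition 3.2

Since $\nu$ has positive entries, the concave function $F(\theta,\cdot)$ tends to $-\infty$ as $\max_jv_j-\min_jv_j\to\infty$. It is invariant under adding a constant to $v$, so it has a maximizer $v^*$. The plan $q^*=q(\theta,v^*;\cdot)$ has marginal $\nu$. The same argument applies to any positive target marginal, so the equations in Algorithm 1 have solutions.

For any plan $q$ with marginal $\nu$, expanding $\log q^*_j$ gives
$$\mathbb E\big[\langle q,c(\theta,z)\rangle+\lambda\mathrm{KL}(q\|\nu)\big]=F(\theta,v^*)+\lambda\,\mathbb E\,\mathrm{KL}(q\|q^*).$$
Hence $q^*=q^*_\theta$ and $\phi(\theta)=F(\theta,v^*)$. Applying this identity at $\theta'$ with $q=q^*_\theta$ yields
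$$\phi(\theta')+\lambda\,\mathbb E\,\mathrm{KL}(q^*_\theta\|q^*_{\theta'})=\phi(\theta)+\mathbb E\langle q^*_\theta,c(\theta',z)-c(\theta,z)\rangle.\tag{5}$$

Let $S$ be the sum of the expected KL divergences in both directions. Adding (5) to its symmetric version and using Pinsker's inequality gives $\lambda S\le G\|\theta'-\theta\|\sqrt S$. Thus $S=O(\|\theta'-\theta\|^2)$, and (5) gives the formula for $\nabla\phi$. Pinsker's inequality and the smoothness of the costs then turn (5) into (3). ∎

### A.2 Proof of Proposition 3.1

Order the atoms so that $u=v'-v$ is nonincreasing. This order does not depend on $z$. Put $S_r(z)=\sum_{j\le r}(q'_j(z)-q_j(z))$, so that $S_0=S_n=0$.

(i) The ratio $q'_j/q_j$ is proportional to $e^{u_j/\lambda}$, so it is nonincreasing in $j$. The differences $q'_j-q_j$ are therefore first nonnegative and then nonpositive, and all $S_r$ are nonnegative. Consequently
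$$\|q'-q\|_1=\sum_{r=1}^n|S_r-S_{r-1}|\le2\sum_{r=1}^{n-1}S_r.$$
The vector $\mathbb E'(q'-q)$ sums to zero, so $\mathbb E'S_r\le\frac12\|\mathbb E'(q'-q)\|_1$. This proves (i). Taking $v'=v^*$ and using $\|\nabla c_j\|\le G$ gives (2).

(ii) Suppose that $u_r-u_{r+1}>2G\|\theta'-\theta\|$. Each cost changes by at most $G\|\theta'-\theta\|$, so $q'_i/q_i>q'_j/q_j$ for all $i\le r<j$ and all $z$. Then $S_r>0$ everywhere, which contradicts $\mathbb E'S_r=0$. Summing the $n-1$ gaps proves (ii). ∎

## B Proof of Theorem 3.3

### B.1 Concentration

Since $\hat V_k\le4$, every ascent loop stops once $m\ge4\Lambda/\eta^2$. The ascent batch sizes and the number of batches are thus at most $(C_1e^\ell)^{C}$. We show that, for $C_1$ large, the following three statements hold simultaneously for all batches with probability at least $2/3$. Each bound is applied conditionally on the past, and is followed by a union bound.

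**Initialization.** We claim that $\|\mathbb Eq(\theta_0,v_0;z)-\nu\|_1\le2\eta$.

Fix $S\subset[n]$ and $t\in[0,1]$. The inequality $\sum_{j\in S}q_j(\theta_0,v;z)>t$ reads
$$\sum_je^{v_j/\lambda}\,\nu_je^{-c_j(\theta_0,z)/\lambda}(\mathbf 1_{j\in S}-t)>0.$$
As $v$ varies, these sets are preimages of homogeneous half-spaces of $\mathbb R^n$, so their VC dimension is at most $n$. The expected uniform deviation over such a class is at most $C\sqrt{n/m}$ (Vershynin, 2018, Thm. 8.3.23).

Integrate over $t$, apply the bounded differences inequality, and take a union bound over $S$. With probability at least $0.9$, this gives $\sup_v\|(\hat{\mathbb E}_m-\mathbb E)q\|_1\le C\sqrt{n/m}\le2\eta$.

**Ascent batches.** In any trial of step 3, write $V=\mathbb E\|D\|_1^2$ and $\hat V=\hat{\mathbb E}_m\|D\|_1^2$. We claim that
$$\hat V\le2V+\frac\Lambda m,\qquad V\le2\hat V+\frac\Lambda m,\qquad\|\mathbb ED\|_1\le\sqrt{\frac{\Lambda\hat V}m}+\frac\Lambda m.\tag{6}$$

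Apply Proposition 3.1(ii) to the minibatch. After adding a constant to $v_k$, we have $\|v_k-v_a\|_\infty\le2nGK\gamma$. Cover this box by a grid of mesh $\lambda/m$. The logarithm of the number of grid points is $O(n(\ell+\log C_1))$.

At each grid point, apply Bernstein's inequality to $\|D\|_1^2\in[0,4]$, whose variance is at most $4V$. Apply it also to $\langle\sigma,D\rangle\in[-2,2]$ for each $\sigma\in\{\pm1\}^n$, whose variance is at most $V$. All these deviations are at most $C(\sqrt{Vt/m}+t/m)$, with $t=O(n(\ell+\log C_1))$.

Rounding to the grid changes $D$ by at most $2/m$ in $\ell_1$, so the bounds extend to the whole box. Since $\hat{\mathbb E}_mD=0$, we obtain (6) for $C_1$ large.

**Gradient batches.** We claim that every average entering some $\hat g_k$ is within $\epsilon/(8J)$ of its mean.

The vector averaged in step 4 is
$$Y=\sum_jq_j(\theta_k,v_k;z)\big(\nabla c_j(\theta_k,z)-\nabla c_j(\theta_a,z)\big)+\sum_jD_j(z)\nabla c_j(\theta_a,z).$$
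The first sum has norm at most $\min\{2G,s_k\epsilon/2\}$. Together with (6), this gives $\mathbb E\|Y\|^2\le4(s_kG\epsilon+G^2\hat V_k)$. Also $\|Y\|\le2G$.

Bernstein's inequality in Hilbert space (Pinelis, 1994) bounds the deviation by $C(\sqrt{t\,\mathbb E\|Y\|^2/b}+tG/b)$ with probability at least $1-2e^{-t}$. Taking $t=O(\ell+\log C_1)$ proves the claim, because $J=O(\ell)$. The same inequality covers $\hat g_0$.

From now on we work on the event that these three statements hold.

### B.2 Correctness

We always have $\Lambda/m\le\eta/n$. By (6), an accepted ascent step therefore satisfies $\|\mathbb ED\|_1\le2\eta$. The chain of anchors from $k$ to $0$ contains at most $J$ indices, so
$$e_k:=\|\mathbb Eq(\theta_k,v_k;z)-\nu\|_1\le2J\eta=\frac\epsilon{8nG}.\tag{7}$$
Summing the gradient errors along the same chain and using (2) gives $\|\hat g_k-\nabla\phi(\theta_k)\|\le\epsilon/4$. Any returned point is thus $\epsilon$-stationary.

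Write $\phi_k=\phi(\theta_k)$. If $\|\hat g_k\|>3\epsilon/4$, then (3) gives
$$\phi_k-\phi_{k+1}\ge\gamma\Big(\|\hat g_k\|-\frac\epsilon2\Big)>\frac\gamma4\max\{\epsilon,\|\nabla\phi(\theta_k)\|\}.\tag{8}$$
Each step gains more than $\epsilon^2/(8L)$, so the algorithm returns before taking $K$ steps.

### B.3 Number of calls

Let $H_k=\mathbb E\|q^*_{\theta_k}-q^*_{\theta_a}\|_1^2$, where $a=k-s_k$.

**One iteration.** In any trial, compare each of the two plans in $D$ with the optimal plan at the same parameter. Since $\ell_1$ distances are at most $2$, Proposition 3.1(i) gives
$$V\le3H_k+6n\big(2e_a+\|\mathbb ED\|_1\big).$$
By (6) and $\Lambda/m\le\eta/n$,
$$\hat V\le6H_k+24ne_a+12\sqrt{n\eta\hat V}+13\eta.$$
Using (7) and $n\eta\le\epsilon/G$, we get $\hat V\le C(H_k+\epsilon/G)$ in every trial.

By the stopping rule, iteration $k$ uses $O\big(\Lambda\eta^{-2}(H_k+\epsilon/G)\big)$ value calls. It uses $\tilde O\big(G^2\epsilon^{-2}(H_k+s_k\epsilon/G)\big)$ gradient calls.

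**All iterations.** Fix a power of two $s$, and let $s_k=s$. Then $\|\theta_k-\theta_a\|\le s\gamma$. By (8), both $\gamma\|\nabla\phi(\theta_a)\|/4$ and $sL\gamma^2/2$ are at most $\phi_a-\phi_k$. Hence (3) gives
$$\frac\lambda2H_k\le(\phi_a-\phi_k)+s\gamma\|\nabla\phi(\theta_a)\|+\frac L2s^2\gamma^2\le6s\,(\phi_a-\phi_k).$$
The intervals $[k-s,k]$ with $s_k=s$ are disjoint, and there are at most $K/s$ of them. Since also $H_k\le4$,
$$\sum_{k:\,s_k=s}H_k\le\min\Big\{\frac{12s\Delta}\lambda,\frac{4K}s\Big\}\le\sqrt{\frac{48K\Delta}\lambda}=O\Big(\frac\Delta\epsilon\sqrt{\frac L\lambda}\Big).$$

There are at most $J$ values of $s$, and $\sum_ks_k\le KJ$. Moreover, $K\epsilon/G=O\big((\Delta/\epsilon)\sqrt{L/\lambda}\big)$ because $\lambda\le G^2/L$. Finally, $\Lambda\eta^{-2}=\tilde O(n^3G^2/\epsilon^2)$. Summing over $k$ and adding the initialization proves the theorem. ∎

## C Proof of Theorem 3.4

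The instance has $T$ stages, each with a secret sign vector. Every $\epsilon$-stationary point reveals the last secret, the secrets must be found in order, and each one is costly to find.

The sequential design follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023). Each secret is hidden by moment matching, as in lower bounds for estimating $\ell_1$ norms (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). We use the following known fact.

**Lemma C.1** (Cai and Low, 2011, Lemma 1). *For every even $k\ge2$, there are probability measures $\omega_{+1},\omega_{-1}$ on $[-1,1]$ with the same moments up to order $k$, and numbers $\bar x,\delta\in(0,1]$ with $\delta\ge1/(Ck)$, such that $\int|x|\,d\omega_s=\bar x-s\delta$ for $s=\pm1$.*

### C.1 The instance

**Parameters.** Let $k=2\lceil C_2\ell\rceil$, and let $r$ be the largest even integer with $k(2r+1)\le n$. Thus $n/(3k)\le r\le n/(2k)$. Set
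$$\zeta=\frac{24n\epsilon}{Gr^2\delta},\qquad M=r\zeta,\qquad A=2nG\zeta,$$
$$\rho=k^2\sqrt{\frac\lambda L},\qquad w=\frac\lambda{nG},\qquad T=\Big\lfloor\frac\Delta{C_3kA\rho}\Big\rfloor.$$
Here $C_2,C_3$ are large absolute constants, and the constant of the theorem is chosen after them. The hypotheses give
$$2\epsilon<A=O(k^3\epsilon),\qquad M\le\frac1{2n},\qquad nw\le\rho,\qquad T\ge1.$$

We write $\theta=(\rho u,\,wy,\,\rho x_1,\dots,\rho x_T)$, with $u\in\mathbb R$ and $y,x_t\in\mathbb R^k$. The coordinate $u$ selects a stage, $y$ receives its secret, and $x_t$ stores it.

**Fixed functions.** Choose smooth functions on $\mathbb R$ as follows.

- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $B$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and is supported in $(-\frac12,\frac12)$.
- $U$ is convex, and $U(a)=\max\{a,0\}$ for $|a|\ge\frac14$.
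- $\chi$ is even and convex, vanishes on $[-2,2]$, and has $\chi'=1$ on $[3,\infty)$.
- $\sigma(a)=a$ on $[-3,3]$, with $0\le\sigma'\le1$ and $|\sigma|\le4$, and $\sigma'$ has compact support.

**Secrets and gates.** Draw $s_1,\dots,s_T$ independently and uniformly from $\{\pm1\}^k$. Define
$$\Gamma_t(a)=\prod_{i=1}^k\psi(s_{t,i}a_i),\qquad o_t=\Gamma_t(x_t-s_t),\qquad\tau_t=4k\,o_{t-1}B(u-t),$$
with $o_0=1$ and $o_{T+1}=0$. At most one $\tau_t$ is nonzero at any point. Also set
$$h_i=\frac{GR}2\,\sigma(wy_i/R),\qquad R=(1+\|\sigma''\|_\infty)\frac GL\ge w.$$
For $|y_i|\le3$ we have $h_i=Gwy_i/2$ and $r|h_i|\le\lambda$.

**Atoms.** All atoms have weight $1/n$. Form $k$ disjoint groups, each with $r$ *leaves* and a path of *nodes* $0,\dots,r$. Any remaining atoms are spare.

Pair up the leaves of each group. For each stage $t$, group $i$ and pair $\{a,a'\}$, independently draw $x\sim\omega_{s_{t,i}}$, and set $\xi_{t,a}=\zeta x$ and $\xi_{t,a'}=-\zeta x$. Define
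$$X_{t,i}=\frac1n\sum_{a\text{ leaf of group }i}\max\{\xi_{t,a},0\}\le\frac M{2n},\qquad\bar X=\frac{M\bar x}{2n}.$$
Call the instance *good* if
$$s_{t,i}(X_{t,i}-\bar X)\le-\frac{M\delta}{4n}\qquad\text{for all }t,i.\tag{9}$$
By Hoeffding's inequality, this fails with probability at most $2kTe^{-r\delta^2/4}\le1/6$.

**Samples.** A sample has one of the following types. Every cost not listed equals $4k\lambda$.

1. *Leaf sample of group $i$*, with probability $r/n$. It carries independent labels $a_1,\dots,a_T$ among the leaves of group $i$, with $\Pr(a_t=a)=(1+\xi_{t,a})/r$. Its cost at node $0$ of the group is $k\lambda$. Its cost at leaf $a$ of the group is $-\lambda\log\pi_a$, where $\pi$ is the probability vector on these leaves with $\pi_a\propto\exp(\sum_t\tau_t\mathbf 1_{a=a_t})$.
2. *Edge sample $e\in[r]$ of group $i$*, with probability $M$. Its cost is $-h_i/2$ at node $e-1$ and $h_i/2$ at node $e$.
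3. *Resident of a non-leaf atom*, with probability $1/n$ minus $M/2$ for each path edge incident to that atom. Its cost there is $0$. A resident of node $r$ also has cost $k\lambda$ at each leaf of its group.

These probabilities sum to one. Subtract $r\bar X\sum_ih_i$ from all costs. Call the resulting costs $\tilde c_j$, and let $W$ be their Sinkhorn loss.

**The common term.** Put
$$P_t=\sum_i\big(4+\sigma(s_{t,i}x_{t,i})\big)\in[0,8k],\qquad b_t=\Gamma_t(x_t)+o_{t+1}+B(u-t)\Gamma_t(y),$$
$$Z=-u+2U(u-1)-2\sum_{t=1}^To_t\,\big[U(u-t)-U(u-t-1)\big].$$
Each square bracket lies in $[0,1]$. With $C_0=8\|B'\|_\infty+1$, define
$$\Psi=A\rho\Big\{\sum_{t,i}\chi(x_{t,i})-\sum_{t=1}^Tb_tP_t+C_0kZ\Big\}+nAw\sum_i\chi(y_i).$$
The costs of the instance are $c_j=\tilde c_j+\Psi$, so $\phi=W+\Psi$.

### C.2 Regularity of the costs

Each $\tau_t$ has gradient $O(k^{3/2}/\rho)$ and Hessian $O(k^2/\rho^2)$. The first two derivatives of $\log\pi_a$ in $\tau_t$ are bounded by $1$. The leaf costs therefore have gradient $O(\sqrt{\lambda L/k})$ and Hessian $O(L/k)$.

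The edge costs are $G/4$-Lipschitz and $L/4$-smooth. So is the subtracted term, because $r\bar X\le1/(8n)$. For $C_2$ large, each $\tilde c_j$ is thus $G/2$-Lipschitz and $L/2$-smooth.

Now consider the braces in $\Psi$ as a function of $(u,y,x)$. All first and second partial derivatives are $O(k)$. The block $x_t$ interacts only with $x_{t\pm1}$, $u$ and $y$. At any point, $u$ and $y$ have nonzero mixed derivatives with only $O(1)$ blocks. Each row of the Hessian therefore has $O(k)$ nonzero entries. Using $nw\le\rho$, we obtain in the variable $\theta$
$$\|\nabla\Psi\|\le CAk^{3/2}\big(\sqrt T+\rho/w\big),\qquad\|\nabla^2\Psi\|\le CAk^2\rho/w^2.$$
Substituting the parameters gives
$$A^2k^3T=O\Big(k^3\epsilon\Delta\sqrt{\frac L\lambda}\Big),\qquad\frac{Ak^{3/2}\rho}w=O\Big(\frac{k^7\epsilon nG}{\sqrt{\lambda L}}\Big),\qquad\frac{Ak^2\rho}{w^2}=O\Big(\frac{k^7\epsilon n^2G^2L}{(\lambda L)^{3/2}}\Big).$$
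By (4) and $\lambda L\le G^2$, the function $\Psi$ is $G/2$-Lipschitz and $L/2$-smooth.

**Quadratic ground cost.** The vector $\tilde c$ is bounded and $\Psi$ is bounded below. For a large number $M_0$, set
$$g_\theta(z)=\Big(-\tilde c,\ \sqrt{M_0+2\Psi-\|\tilde c\|^2}\Big)\in\mathbb R^{n+1},$$
and take the basis vectors $\mathbf e_1,\dots,\mathbf e_n$ as data. Then $\frac12\|g_\theta(z)-\mathbf e_j\|^2=c_j+(M_0+1)/2$.

### C.3 The gradient of the transport term

Write $\partial_i$ for the derivative in the coordinate $wy_i$ of $\theta$.

**Lemma C.2.**

*(a) Everywhere, $|\partial_iW|\le nA/2$.*

*(b) If $\|y\|_\infty\le3$, the derivatives of $W$ in the coordinates $\rho u$ and $\rho x_{t,i}$ are at most $A/2$ in absolute value.*

*(c) If the instance is good, $\|y\|_\infty\le3$ and $\tau_t=4k$, then $s_{t,i}\partial_iW\le-2\epsilon$ for all $i$.*

*Proof.* (a) Only the edge samples and the subtracted term depend on $y_i$. Hence $|\partial_iW|\le\frac G2(rM/2+r\bar X)\le nA/2$.

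For (b) and (c), let $\tilde F$ be the semi-dual function of $\tilde c$. We exhibit a potential with a small marginal error and apply (2).

(b) Set $v=eh_i$ at node $e$ of group $i$, and $v=0$ at all other atoms. Since $\sum_a\pi_a=1$, the function $\tilde F(\cdot,v)$ does not depend on $u$ or $x$.

Up to an $\ell_1$ error $O(ne^{-k})$, residents stay at their atom, edge samples split evenly, and leaf samples follow $\pi$. The map from the active label to $\pi$ is doubly stochastic, and $\pi$ is uniform if no label is active. Each leaf thus receives a mass within $\zeta/n$ of $1/n$, and every other atom receives $1/n$. Therefore
$$\|\nabla_v\tilde F\|_1\le\zeta/2+O(ne^{-k})\le\zeta.$$
By (2), the derivatives are at most $nG\zeta=A/2$.

(c) Write $\xi_a=\xi_{t,a}$, but replace it by $0$ if $|\xi_{t,a}|<e^{-k}$. This changes the marginal of any fixed plan by at most $e^{-k}$ in $\ell_1$. In group $i$, let $X$ be the resulting value of $X_{t,i}$, so that $|X-X_{t,i}|\le e^{-k}$.

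Set $v=0$ on spare atoms. At node $e$ set
$$v_{(e)}=e\Big(h_i+\lambda\log\frac{M/2+X}{M/2-X}\Big).$$
Since $X/M\le1/(2n)$, we have $|v_{(e)}|\le3\lambda$. Let $m_0=1/n-M/2$ be the mass of the residents of node $r$. At the leaves set
$$\exp(v_a/\lambda)=\begin{cases}\exp(-k)/\xi_a&\text{if }\xi_a>0,\\[2pt]1&\text{if }\xi_a=0,\\[2pt]\exp(k+v_{(r)}/\lambda)\,\dfrac{|\xi_a|}{n(m_0-X)}&\text{if }\xi_a<0.\end{cases}$$
Then $v_a/\lambda\in[-k,0]$ in the first case, and $v_a/\lambda\in[-3,k+4]$ in the third.

These ranges imply that each of the following assignments has conditional probability $O(e^{-k})$:

- an assignment whose cost, before the subtraction, is at least $4k\lambda$;
- a sample whose label has $\xi_a\le0$ going to node $0$;
- a resident of node $r$ going to a leaf with $\xi_a\ge0$.

Also $\pi_{a_t}=1-O(ne^{-4k})$. Up to an $\ell_1$ error $O(ne^{-k})$, the plan is therefore the following.

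- Samples with label $a$ have mass $(1+\xi_a)/n$. If $\xi_a>0$, they send mass $\xi_a/n$ to node $0$. The rest goes to leaf $a$.
- Edge samples $e$ send mass $M/2-X$ to node $e-1$ and $M/2+X$ to node $e$.
- Residents of node $r$ send mass $|\xi_a|/n$ to each leaf with $\xi_a<0$, for a total of $X$. All other resident mass stays in place.

In this plan every atom receives exactly $1/n$, so $\|\nabla_v\tilde F\|_1=O(ne^{-k})$. Each of the $r$ edges contributes $X$ to the derivative in $h_i$. By (2),
$$\partial_iW=\frac{Gr}2(X_{t,i}-\bar X)+O(n^2Ge^{-k}).$$
By (9), the first term multiplied by $s_{t,i}$ is at most $-Gr^2\zeta\delta/(8n)=-3\epsilon$. The error term is at most $\epsilon$ for $C_2$ large. ∎

**The initial gap.** Move $y$ to $0$, and then move $u$ to the nearest point of $\mathbb Z+\frac12$. There all $\tau_t$ vanish, so $W$ equals $W(0)$. Parts (a) and (b) give
$$W(\theta)\ge W(0)-\tfrac12nAw\|y\|_1-A\rho.$$
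Moreover, $\Psi(0)=0$, the braces in $\Psi$ are at least $-CkT$, and $\chi(y_i)\ge\max\{|y_i|-3,0\}$. Since $nw\le\rho$, we get $\phi(0)-\inf\phi\le CkA\rho T\le\Delta$ for $C_3$ large. Every draw of the instance thus satisfies Assumption 2.1.

### C.4 Stationary points reveal the last secret

**Lemma C.3.** *In a good instance, every $\epsilon$-stationary point has $\mathrm{sign}(x_T)=s_T$.*

*Proof.* If $|y_i|\ge3$, then $|\partial_i\Psi|=nA$, which is incompatible with stationarity by Lemma C.2(a). So $\|y\|_\infty<3$. By Lemma C.2(b) and $\epsilon<A/2$, the partial derivatives of the braces in $u$ and $x_{t,i}$ are then smaller than $1$ in absolute value.

*Step 1: $b_t\ge1$ implies $o_t=1$.* Differentiate the braces in $a=s_{t,i}x_{t,i}$. The terms in which $\Gamma_t(x_t)$ or $o_t$ is differentiated are nonpositive. The derivative is thus at most $\chi'(a)-b_t\sigma'(a)$, which is at most $-1$ whenever $a\le2$. Hence $s_{t,i}x_{t,i}>2$ for all $i$, and $o_t=1$.

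*Step 2: the open gates form a prefix.* If $o_t>0$, then $\Gamma_t(x_t)=1$, so $o_t=1$ by Step 1. For $t\ge2$ this gives $b_{t-1}\ge1$, and so $o_{t-1}=1$.

Suppose that $o_T=0$. Then there is $t\le T$ such that $o_{t'}=1$ for $t'<t$ and $o_{t'}=0$ for $t'\ge t$.

*Step 3: stage $t$ is active.* The sum in $Z$ telescopes, giving $Z=-u+2U(u-t)$. If $|u-t|\ge\frac14$, the derivative of the braces in $u$ has absolute value at least $C_0k-8k\|B'\|_\infty\ge1$. Therefore $|u-t|<\frac14$, so $B(u-t)=1$ and $\tau_t=4k$.

*Step 4: contradiction.* If $s_{t,i}y_i\le2$ for some $i$, then $s_{t,i}\partial_i\Psi\le0$. Lemma C.2(c) then gives $s_{t,i}\partial_i\phi\le-2\epsilon$, which is impossible. So $\Gamma_t(y)=1$ and $b_t\ge1$. Step 1 gives $o_t=1$, a contradiction.

We conclude that $o_T=1$, which forces $\mathrm{sign}(x_T)=s_T$. ∎

### C.5 Each secret needs many calls

Let $m=\lfloor r/(8\zeta^2)\rfloor=\tilde\Omega(n^3G^2/\epsilon^2)$.

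**Lemma C.4.** *Draw $m$ labels of stage $t$ from each group. Averaged over $\xi$, their joint laws under any two values of $s_t$ are within $n2^{-k}$ in total variation.*

*Proof.* Condition on the pair in which each label falls. The law of this information does not depend on $\xi$, and different pairs are conditionally independent.

Suppose that a pair contains $N$ labels, and encode them by signs $\varepsilon_1,\dots,\varepsilon_N$. Their density with respect to the uniform law is $\int\prod_j(1+\zeta x\varepsilon_j)\,d\omega_s(x)$. By orthogonality of the monomials in these signs and Lemma C.1, the squared $L^2$ distance between the two densities is at most $4\sum_{j>k}\binom Nj\zeta^{2j}$.

Here $N\sim\mathrm{Bin}(m,2/r)$, so $\mathbb E\binom Nj\zeta^{2j}\le(2m\zeta^2/r)^j\le4^{-j}$. The expected total variation for this pair is thus at most $2^{-k}$. There are fewer than $n$ pairs. ∎

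Consider an algorithm making at most $Q=\lfloor mT/2\rfloor$ calls, and count its output as one more query. Say that a query *hits* stage $t$ if $\mathrm{sign}(y)=s_t$ or $\mathrm{sign}(x_t)=s_t$. Say that it lies in *window* $t$ if $|u-t|<\frac12$.

Let $E_t$ be the event that some query hits a stage $t'\ge t$, and that the first such query is preceded by at most $m$ queries in window $t$.

Suppose that a query hits no stage $t'\ge t$. Then $o_{t'}$ and $b_{t'}$ vanish for $t'\ge t$, and $\tau_{t'}$ vanishes for $t'>t$. These functions are nonnegative, so their gradients vanish too. The answer is therefore determined by the sample's type, the secrets and labels of the stages before $t$, and the sample's label of stage $t$. The last of these matters only in window $t$.

Simulate the algorithm, answering each query as though it hit no stage $t'\ge t$. Stop before answering an $(m+1)$-st query in window $t$. Given the instance and the types, labels are independent across samples and stages. Newly inspected labels of stage $t$ can thus be read from $k$ lists of length $m$, one for each group, as in Lemma C.4.

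On $E_t$, the simulation agrees with the true run up to and including the first query that hits a stage $t'\ge t$. Replace the lists by lists drawn under a fixed value of the secret. By Lemma C.4, this changes probabilities by at most $n2^{-k}$. It also makes the simulated queries independent of $s_t,\dots,s_T$. Each query offers two sign vectors per stage, so
$$\Pr(E_t)\le n2^{-k}+2(Q+1)T\,2^{-k}\le\frac1{12}.$$
The last inequality holds for $C_2$ large, because $n,m,T\le e^{C\ell}$.

If the output hits stage $T$, then for every $t$ some query hits a stage $t'\ge t$. The windows are disjoint, so fewer than $T/2$ of them contain more than $m$ calls. More than $T/2$ of the events $E_t$ must then occur. By Markov's inequality, this has probability at most $1/6$.

The instance fails to be good with probability at most $1/6$. By Lemma C.3, the average success probability is at most $1/3$, and the same bound holds on some fixed instance. Finally,
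$$Q=\lfloor mT/2\rfloor=\tilde\Omega\Big(\frac{n^3G^2}{\epsilon^2}\cdot\frac\Delta\epsilon\sqrt{\frac L\lambda}\Big).\qquad∎$$

## D Proofs of the corollaries

### D.1 Proof of Corollary 4.1

For a probability vector $q$ and $a\in\mathbb R^n$, Hoeffding's lemma gives
$$\lambda\log\sum_jq_je^{a_j/\lambda}\le\langle q,a\rangle+\frac{\|a\|_\infty^2}{2\lambda}.$$
Hence $F$ is bounded below by its linearization in $\theta$ minus $\frac12(L+G^2/\lambda)\|\theta'-\theta\|^2$. It is also bounded below by its linearization in $v$ minus $\|v'-v\|_\infty^2/(2\lambda)$.

Let $\mathcal E=2\phi(\theta)-F(\theta,v)-\inf\phi\ge0$, and let $b=\nabla_\theta F-\nabla\phi$. Then $\langle\nabla_\theta\mathcal E,\nabla_\theta F\rangle=\|\nabla\phi\|^2-\|b\|^2$. By (3), a descent step changes $\mathcal E$ in expectation by at most
$$-\alpha\|\nabla\phi\|^2+\alpha\|b\|^2+\alpha^2\bar LG^2/2.$$
Since $\|\nabla_vf\|_\infty\le1$, an ascent step changes it in expectation by at most $-\beta\|\nabla_vF\|_2^2+\beta^2/(2\lambda)$.

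By (2), $\|b\|^2\le n^3G^2\|\nabla_vF\|_2^2$. The choice of $p$ makes the terms in $\nabla_vF$ cancel, which leaves
$$\mathbb E\,\mathcal E_{t+1}\le\mathbb E\,\mathcal E_t-p\alpha\big(\mathbb E\|\nabla\phi(\theta_t)\|^2-2\epsilon^2/3\big).$$
Sum over $t$, and use $\mathcal E_0\le E_0$ and $1/(p\alpha)=1/\alpha+n^3G^2/\beta$. ∎

### D.2 Proof of Corollary 4.2

First let $\lambda>0$, and let $\hat q$ be the optimal plan of the minibatch. Apply Proposition 3.1(i) to $\hat q$ and $q^*_\theta$ under the empirical measure:
$$\|\hat g-\nabla\phi\|\le(n-1)G\,\|\hat{\mathbb E}_mq^*_\theta-\nu\|_1+\Big\|(\hat{\mathbb E}_m-\mathbb E)\sum_jq^*_{\theta,j}\nabla c_j\Big\|.$$
The two norms on the right have root mean squares at most $\sqrt{n/m}$ and $G/\sqrt m$. Since $(n-1)\sqrt n+1\le n^{3/2}$, the first claim follows.

For $\lambda=0$, choose a sequence of regularizations tending to $0$ along which $q^*_\theta$ converges weakly in $L^2(\mu)$. The plans are uniformly bounded, the costs are integrable, and $0\le\mathrm{KL}(q\|\nu)\le\log(1/\min_j\nu_j)$. The limit is therefore an optimal plan for $\lambda=0$, and the gradients converge to an element of $\mathcal G(\theta)$.

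On each minibatch, the entropic plans converge to the optimal plan of maximal entropy (Peyré and Cuturi, 2019, Prop. 4.1). Dominated convergence gives the first claim at $\lambda=0$.

Finally, let $g\in\mathcal G(\theta)$ be a point nearest to $\hat g$. Keeping its plan fixed in (1) gives
$$\phi(\theta-\hat g/L)\le\phi(\theta)-\frac{\langle g,\hat g\rangle}L+\frac{\|\hat g\|^2}{2L}=\phi(\theta)-\frac{\|g\|^2}{2L}+\frac{\|\hat g-g\|^2}{2L}.$$
Taking expectations and summing bounds the average squared distance by $2L\Delta/k+n^3G^2/m\le\epsilon^2$. ∎
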